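# Seeding Optimal Multi-Item NFT Auctions on Social Networks: A log log n / log log log n Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An NFT marketplace gives away a few tokens, called airdrops, so that word of mouth brings bidders to a sale of several items in limited supply. We study *NFT Revenue Maximization (NRM)*, in which valuations are private and the benchmark is the best set of airdrops followed by the revenue-optimal Bayesian auction. One campaign promotes the whole project under the independent cascade or linear threshold model, quantities are given, and buyers may breed their own NFTs. Priors are listed explicitly. They are independent across users but may be arbitrarily correlated across NFTs.

We determine the approximability of NRM up to a constant factor. Let $\beta\le n$ be the largest number of users that one airdrop can reach. Our algorithm, *Overflow-Aware Airdrops (OAA)*, has expected approximation ratio $O(\log\log\beta/\log\log\log\beta)$. It runs in time polynomial in the input size and the inverse of the smallest edge probability. Doing asymptotically better is NP-hard, even on disjoint stars with unit-demand buyers. For additive buyers, who neither breed nor face purchase caps, OAA has ratio $48+\varepsilon$.

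## 1 INTRODUCTION

The launch of an NFT project has two stages. The marketplace first airdrops free tokens to selected users, whose influence spreads through a social network. It then auctions the project to the users who became interested. Teng et al. [21] formulated this process as *NFT Profit Maximization (NPM)* and observed that it differs from classical viral marketing, because only auction winners generate profit. In NPM, the marketplace knows every valuation and each winner pays her valuation in full. The ratio of their algorithm deteriorates as valuations grow relative to the reserve prices.

This leaves a basic question open: how well can a seller choose seeds for a multi-item auction whose bidders act strategically? Three difficulties arise.

1) *Private and correlated valuations.* NFTs share traits, so a user's values for different NFTs are correlated. Under such priors, selling items separately or as one bundle can earn an arbitrarily small fraction of the optimal revenue [4, 13]. The seller therefore cannot plan for a simple auction format.

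2) *Complementarity.* Breeding makes two NFTs worth more together than apart. We show that revenue can then be a polynomial factor away from every monotone submodular function of the bidder set. Hence submodular surrogates, as in sandwich approximation [16], cannot track it uniformly.

3) *Bidders arrive in groups.* One airdrop may bring in a whole community that wants the same NFTs. Demand then fails to concentrate, and withholding an oversold NFT changes a buyer's incentives on all the others.

We formulate *NFT Revenue Maximization (NRM)*, which asks for the airdrops and a truthful auction together, and design *Overflow-Aware Airdrops (OAA)* for it. OAA plans the launch with a linear program and samples airdrops from the plan. The sampled plan may oversell. We show that it can be repaired, at a cost of half its revenue plus the value of the *least valuable* oversold copies. We then bound that value by revenue that the linear program could have earned in another way.

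All results concern one project-wide campaign, given quantities, and explicitly listed priors that are independent across users. Breeding takes place between a buyer's own NFTs. Guarantees hold in expectation, and running times are polynomial in the input size and the inverse of the smallest edge probability. Our contributions are as follows.

- OAA is an $O(\log\log\beta/\log\log\log\beta)$-approximation when each airdrop reaches at most $\beta$ users. This covers unit demand, purchase caps, and breeding under a quota. The case $\beta=1$ gives a constant factor for selecting bidders for an optimal multi-item auction.
- A matching bound is NP-hard, both for every large constant $\beta$ and in terms of the number $n$ of users. The proof shows that the revenue from unit-demand bidders can simulate an arbitrary fractional matching problem in a uniform hypergraph.
- For additive buyers, OAA has ratio $48+\varepsilon$ on every network. For known valuations, its ratio is constant even with breeding.

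Thus, with private valuations, limiting each buyer to one NFT turns a constant-factor problem into one with no constant-factor approximation unless P = NP.

## 2 RELATED WORK

**Influence maximization.** Kempe et al. [15] and Mossel and Roch [19] give a $(1-1/e-\varepsilon)$-approximation for monotone submodular functions of the active set. Revenue from one good with network externalities [14] and welfare from several complementary goods [2] have been studied under unlimited supply. NPM [21] introduces limited quantities, auctions, and breeding, with known valuations.

**Recruiting bidders.** The closest earlier work is by Dughmi, Roughgarden, and Sundararajan [9]. They prove that optimal revenue is submodular in the bidder set in single-parameter matroid markets, and they apply this to market expansion. They also show that this property is in general confined to matroids. Bidder selection has since been studied for order statistics [17], single-item auctions [3], and position auctions [11]. In these works each bidder has one private number. We know of no earlier guarantee for seeding or bidder selection against the optimal multi-item auction.

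**Multi-item auctions.** For a fixed bidder set and explicit priors, near-optimal auctions for additive bidders under feasibility constraints can be computed [5]. Slightly richer valuations are inapproximable even for one buyer [8]. We use Alaei's ex ante relaxation [1], and our public stage is a simple version of his rounding. Lemma 4.2 uses the standard device of discounting a menu. Its closest relative is Yao's exclusion theorem for additive bidders [22]. Entry fees on top of item prices appear in [7, 22]. Chawla et al. [6] resolve contention for revenue within the class of item pricings. Our hardness proof borrows geometrically separated value scales from [4, 13] and partition systems from Feige [10].

## 3 PROBLEM FORMULATION

We describe the market, define NRM, and state its hardness. Table 1 lists the main notation. We write $x^+=\max\{x,0\}$. Let $\psi(x)$ be the least integer $h\ge1$ with $h^h\ge\ln x$. Then $\psi(x)=\Theta(\log\log x/\log\log\log x)$ as $x\to\infty$.

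**Table 1: Notation.**

| Notation | Description |
|---|---|
| $G=(V,E)$; $n$; $b$ | Social network; number of users; airdrop budget |
| $R_\omega(s)$; $\beta$ | Users reached by $s$; largest size of such a set |
| $B_\omega(S)$ | Bidders produced by airdrops $S$ |
| $N$; $q_k$ | NFT project; quantity of NFT $k$ |
| $\mathcal E$; $d$ | Set of lots; largest size of a lot |
| $P_i$; $D_i$; $\mathcal M_i$ | Basket polytope, prior, and menus of user $i$ |
| $\mathrm{Rev}(B)$; $\mathrm{EA}(B)$ | Optimal revenue; its ex ante relaxation |

### 3.1 Market Terminology

**Definition 3.1 (Airdrops and bidders).** Influence spreads on $G$ under the independent cascade or linear threshold model, represented by a random live-edge graph $\omega$ [15]. Let $a_{\min}>0$ be the smallest probability that an edge is live. Let $R_\omega(s)$ be the set of users other than $s$ that are reachable from $s$, and let $\beta=\max_{\omega,s}|R_\omega(s)|\ge1$. As in [21], airdrop recipients do not bid. The bidders produced by $S\subseteq V$ are therefore
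$$B_\omega(S)=\Big(\bigcup_{s\in S}R_\omega(s)\Big)\setminus S .$$

**Definition 3.2 (Lots and baskets).** Each NFT $k\in N$ has $q_k\ge1$ copies for sale. A *lot* is a nonempty set of at most $d$ NFTs from a given list $\mathcal E$, where $d$ is a constant. A *basket* is a set of pairwise disjoint lots. Each user $i$ has a public, downward-closed family of allowed baskets, in which a maximum-weight basket can be found in polynomial time. Let $P_i\subseteq[0,1]^{\mathcal E}$ be the convex hull of its incidence vectors.

There are three main examples.

- In an *additive market*, lots are single NFTs and every basket is allowed.
- In a *unit-demand market*, lots are single NFTs and a basket has at most one lot.
- In a *breeding market*, a lot is either one NFT or two parents sold with the right to breed them. A basket contains at most $c_{\rm BQ}$ pairs. This expresses the non-concurrent breeding and breeding quota of [21]. The best basket is found by weighted matching.

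**Definition 3.3 (Types and auctions).** User $i$ has a private *type* $v\in\mathbb R_{\ge0}^{\mathcal E}$, and her value for a basket is the sum of $v_e$ over its lots. Her type is drawn from a prior $D_i$ whose finite support is listed in the input. Types are independent of each other and of $\omega$.

An *auction* for a publicly known bidder set $B$ maps reported types to random allowed baskets and nonnegative payments. It never allocates more than $q_k$ copies of NFT $k$, and it is Bayesian incentive compatible and interim individually rational. Let $\mathrm{Rev}(B)$ be the largest expected revenue of an auction for $B$.

### 3.2 Problem Definition

**Definition 3.4 (NFT Revenue Maximization).** Given the above data and an integer budget $1\le b\le n$, choose $S\subseteq V$ with $|S|\le b$, and then run an auction for $B_\omega(S)$. An algorithm has *ratio* $\alpha$ if its expected revenue is at least $\mathrm{OPT}/\alpha$, where
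$$\mathrm{OPT}=\max_{|S|\le b}\ \mathbb E_\omega\big[\mathrm{Rev}(B_\omega(S))\big].$$

NRM adds private valuations and auction design to NPM, and Corollary 4.10 adds the choice of quantities. NRM omits two features of NPM: separate campaigns for separate NFTs, and breeding between two owners. Our theorems do not cover these features.

**Theorem 3.1.** *There is a constant $c>0$ such that:*

*(a) for every sufficiently large constant $\beta_0$, it is NP-hard to approximate $\mathrm{OPT}$ within $c\,\psi(\beta_0)$ on instances with $\beta\le\beta_0$;*

*(b) it is NP-hard to approximate $\mathrm{OPT}$ within $c\,\psi(n)$.*

*Both statements hold when $G$ is a disjoint union of out-stars whose edges are always live. They hold for unit-demand markets, and for breeding markets with $c_{\rm BQ}=1$.*

The proof is in Section 5.

## 4 APPROXIMATION ALGORITHM

### 4.1 Algorithm Overview

OAA rests on three ideas.

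1) To plan for an auction that has no closed form, OAA assigns a truthful *menu* to each reached user and limits only the expected number of copies sold. It imposes this limit on the whole launch and also on the audience of each seed.

2) To handle overselling after the seeds are sampled, we prove an *overflow inequality*. It lower-bounds the achievable revenue in terms of any collection of menus, including one that exceeds the supply.

3) To bound the overflow, we use the optimality of the plan. If contested copies were very valuable, posted prices or entry fees would earn more than the plan does.

### 4.2 Algorithm Description

*4.2.1 Menus.* A *menu* $M=(x,p)$ for user $i$ assigns a vector $x(v)\in P_i$ and a price $p(v)\ge0$ to each type in her support, such that
$$v\cdot x(v)-p(v)\ \ge\ \max\{0,\ v\cdot x(v')-p(v')\}\qquad\text{for all types }v,v'. \tag{1}$$
The menus form a polytope $\mathcal M_i$ that contains the zero menu. For $z\ge0$, define the linear functions
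$$\mathrm{rev}(M)=\mathbb E\,p(v),\qquad \ell_k(M)=\mathbb E\sum_{e\ni k}x_e(v),\qquad \ell_k(M,z)=\mathbb E\sum_{e\ni k}x_e(v)\mathbf 1[v_e>z].$$
We call $\ell_k(M)$ the *load* on NFT $k$. The ex ante relaxation [1] is
$$\mathrm{EA}(B)=\max\Big\{\sum_{i\in B}\mathrm{rev}(M_i)\ :\ M_i\in\mathcal M_i,\ \ \sum_{i\in B}\ell_k(M_i)\le q_k\ \ \forall k\Big\}. \tag{2}$$
It is monotone in $B$, and $\mathrm{EA}(B)\le\sum_{i\in B}\mathrm{EA}(\{i\})$.

*4.2.2 Airdrop stage.* OAA samples a multiset $\Omega$ of live-edge graphs. Its linear program has a variable $y_s\in[0,1]$ for each user $s$. For each $\omega\in\Omega$, $s\in V$ and $i\in R_\omega(s)$, it has a share $\alpha_{\omega si}\ge0$ and a scaled menu $M_{\omega si}\in\alpha_{\omega si}\mathcal M_i$. Both are zero when $i\notin R_\omega(s)$. The program maximizes $\frac1{|\Omega|}\sum_{\omega,s,i}\mathrm{rev}(M_{\omega si})$ subject to
$$\sum_s y_s\le b,\qquad \alpha_{\omega si}\le y_s,\qquad y_i+\sum_s\alpha_{\omega si}\le1, \tag{3}$$
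$$\sum_i\ell_k(M_{\omega si})\le y_sq_k\qquad\text{for all }\omega,s,k, \tag{4}$$
$$\sum_{s,i}\ell_k(M_{\omega si})\le q_k\qquad\text{for all }\omega,k. \tag{5}$$
OAA then performs $b$ independent rounds. Each round picks user $s$ with probability $\kappa y_s/b$, and picks nobody with the remaining probability. We set $\kappa=1/6$ in additive markets and $\kappa=1/2$ otherwise.

**Example 4.1.** Take $m$ NFTs with one copy each, and $b=1$. Seed $s_k$ reaches $m$ users who value only NFT $k$, at 1. The optimum is 1. Without (4), setting every $y_{s_k}=1/m$ would give the program value $m$. With (4), the audience of $s_k$ contributes at most $y_{s_k}$, so the value is 1. ■

*4.2.3 Public stage.* Once the bidder set $B$ is known, OAA solves (2), obtains menus $(x_i,p_i)$, and visits the bidders in a fixed order. Let $\gamma_1=2$, and let $\gamma_d=4d$ for $d\ge2$.

For $d\ge2$, each bidder is *admitted* independently with probability $1/(2d)$. An admitted bidder who reports $v$ *requests* a random allowed basket with marginals $x_i(v)$. Lot $e$ is *open* for bidder $i$ if every $k\in e$ has been requested by fewer than $q_k$ earlier bidders. For $d=1$, everyone is admitted, and a lot is open if a copy remains undelivered.

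Let $o_{ie}$ be the probability that $e$ is open for $i$ under truthful reports. A requested open lot is delivered with probability $1/(2o_{ie})$. Bidder $i$ pays $p_i(v)/\gamma_d$.

**Algorithm 1: OAA**

1. Sample the live-edge graphs $\Omega$.
2. Find an optimal solution of the linear program (3)–(5).
3. Perform $b$ sampling rounds, and airdrop to the set $S$ of picked users.
4. Observe the bidders $B$, solve (2), and run the public stage.

### 4.3 Theoretical Analysis

**Lemma 4.1 (after [1]).** *We have $\mathrm{Rev}(B)\le\mathrm{EA}(B)$. The public stage is an auction with expected revenue $\mathrm{EA}(B)/\gamma_d$.*

PROOF. The interim allocations and payments of any auction are feasible for (2). This proves the inequality.

For $d\ge2$, the expected number of requests for $k$ is at most $q_k/(2d)$. Markov's inequality and a union bound give $o_{ie}\ge1/2$. For $d=1$, induction along the order shows that the expected number of earlier deliveries of $k$ is at most $q_k/2$, so again $o_{ie}\ge1/2$.

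Whether a lot is open for $i$ is independent of her report and her random choices. Thus report $v$ gives her interim allocation $x_i(v)/\gamma_d$ at price $p_i(v)/\gamma_d$. Incentive compatibility and individual rationality follow from (1). Only open lots are delivered, so the supply is respected. □

For costs $\theta\in\mathbb R^N_{\ge0}$, put $\theta_e=\sum_{k\in e}\theta_k$. The best profit from user $i$ at these costs is
$$\pi_i(\theta)=\max_{M\in\mathcal M_i}\Big[\mathrm{rev}(M)-\sum_k\theta_k\ell_k(M)\Big].$$

**Lemma 4.2 (Overflow inequality).** *For any menus $M_i\in\mathcal M_i$, $i\in B$, whatever their loads,*
$$\mathrm{EA}(B)\ \ge\ \frac12\sum_{i\in B}\mathrm{rev}(M_i)-\sum_k\int_0^\infty\Big(\sum_{i\in B}\ell_k(M_i,z)-q_k\Big)^+dz .$$

PROOF. By linear programming duality, $\mathrm{EA}(B)=\sum_k\theta_kq_k+\sum_{i\in B}\pi_i(\theta)$ for some $\theta\ge0$.

Fix $i$, write $M_i=(x,p)$, and include a null option with $x=0$ and $p=0$. Make the user the following offer. She chooses an option $w$ and pays $p(w)/2$. A basket with marginals $x(w)$ is drawn, and she may take each of its lots $e$ for a further payment of $\theta_e$. Allowed baskets are downward closed, so her best responses define a menu in $\mathcal M_i$. Its profit at costs $\theta$ is the expectation of $p(w)/2$.

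Suppose type $v$ chooses $w$. Since she could have chosen option $v$,
$$\sum_e(v_e-\theta_e)^+x_e(v)-\frac{p(v)}2\ \le\ v\cdot x(w)-\frac{p(w)}2\ \le\ v\cdot x(v)-p(v)+\frac{p(w)}2 ,$$
where the second step uses (1). Hence
$$\frac{p(w)}2\ \ge\ \frac{p(v)}2-\sum_e\min\{v_e,\theta_e\}\,x_e(v).$$
Moreover, $\min\{v_e,\theta_e\}\le\sum_{k\in e}\int_0^{\theta_k}\mathbf 1[v_e>z]\,dz$. Taking expectations gives
$$\pi_i(\theta)\ge\frac12\mathrm{rev}(M_i)-\sum_k\int_0^{\theta_k}\ell_k(M_i,z)\,dz .$$
Sum over $i$ and add $\sum_k\int_0^{\theta_k}q_k\,dz$. The lemma follows. □

Until Theorem 4.7, fix an optimal solution of (3)–(5) and one $\omega\in\Omega$, and omit $\omega$ from the notation. Let $Z=\sum_{s,i}\mathrm{rev}(M_{si})$. Once $y$ and $\alpha$ are fixed, the program separates over $\Omega$. Therefore:

> (∗) No choice of $M'_{si}\in\alpha_{si}\mathcal M_i$ satisfying (4) and (5) has total revenue above $Z$.

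If round $t$ picks $s_t=s$, put $\alpha_i^t=\alpha_{si}/y_s$ and $M_i^t=M_{si}/y_s$. If it picks nobody, put both equal to zero. Define
$$X_k(z)=\sum_{t=1}^b\frac1{q_k}\sum_i\ell_k(M^t_i,z),\qquad \mu_k(z)=\frac1{q_k}\sum_{s,i}\ell_k(M_{si},z).$$
By (4), $X_k(z)$ is a sum of $b$ independent variables in $[0,1]$. Its mean is $\kappa\mu_k(z)$, and $\mu_k(z)\le1$ by (5).

**Lemma 4.3.** *For every $C\ge1$,*
$$\mathbb E\,\mathrm{EA}(B(S))\ \ge\ \frac1C\Big[\frac{\kappa(1-\kappa)}2Z-\sum_kq_k\int_0^\infty\mathbb E\big(X_k(z)-C\big)^+dz\Big].$$

PROOF. Let
$$w_i^t=\prod_{t'\ne t}\big(1-\alpha_i^{t'}-\mathbf 1[s_{t'}=i]\big),\qquad M_i=\sum_tw_i^tM_i^t .$$
Each factor lies in $[0,1]$, because $i\notin R(i)$. Also
$$\sum_tw_i^t\alpha_i^t\le\sum_t\alpha_i^t\prod_{t'\ne t}(1-\alpha_i^{t'})\le1 .$$
Since $M_i^t\in\alpha_i^t\mathcal M_i$, and $\mathcal M_i$ is convex and contains zero, we get $M_i\in\mathcal M_i$. If $i$ is picked or is not reached, then $M_i=0$.

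By (3), each factor of $w_i^t$ has mean at least $1-\kappa/b$. Thus $\mathbb E\,w_i^t\ge1-\kappa$. As $w_i^t$ is independent of round $t$,
$$\mathbb E\sum_i\mathrm{rev}(M_i)\ge\kappa(1-\kappa)Z .$$
Finally, $\sum_i\ell_k(M_i,z)\le q_kX_k(z)$. Apply Lemma 4.2 to the menus $M_i/C$ for $i\in B(S)$, and take expectations. □

**Lemma 4.4.** *Let $X$ be a sum of independent variables in $[0,a]$, where $a\le1$, and let $\mu=\mathbb EX$. For every integer $h\ge1$ and every $c>0$,*
$$\mathbb E(X-h)^+\le\frac{\mu^{h+1}}{(h+1)!},\qquad \mathbb E(X-\mu-c)^+\le\frac{a\mu}{4c}.$$

PROOF. On the unit cube, $(\sum_t\lambda_t-h)^+$ is at most the elementary symmetric polynomial of degree $h+1$. Indeed, this holds at the vertices, the left side is convex, and the right side is multilinear. By independence, the expectation of that polynomial is at most $\mu^{h+1}/(h+1)!$.

The second bound follows from $(x-c)^+\le x^2/(4c)$ and $\operatorname{Var}X\le a\mu$. □

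**Lemma 4.5.** *In an additive market with $\kappa=1/6$, we have $\mathbb E\,\mathrm{EA}(B(S))\ge Z/24$.*

PROOF. Fix any prices $z_k\ge0$. For each $s,i,k$, let
$$\phi_{sik}=\frac{\ell_k(M_{si},z_k)}{\Pr_{v\sim D_i}[v_k>z_k]}\le\alpha_{si},$$
with $0/0=0$. Offer user $i$ each NFT $k$ with probability $\phi_{sik}$ at price $z_k$, and let her buy it when $v_k>z_k$. Because she is additive, this is a menu in $\alpha_{si}\mathcal M_i$. Its load on $k$ is $\ell_k(M_{si},z_k)\le\ell_k(M_{si})$, so (4) and (5) hold.

By (∗), $\sum_kq_kz_k\mu_k(z_k)\le Z$. With $\sigma_k=\sup_z z\mu_k(z)$, this gives $\sum_kq_k\sigma_k\le Z$.

Since $\mu_k(z)\le\min\{1,\sigma_k/z\}$, we have $\int_0^\infty\mu_k(z)^2dz\le2\sigma_k$. Lemma 4.4 with $h=1$ now gives
$$\sum_kq_k\int_0^\infty\mathbb E(X_k(z)-1)^+dz\le\frac{\kappa^2}2\sum_k2q_k\sigma_k\le\kappa^2Z .$$
Lemma 4.3 with $C=1$ yields $(5/72-2/72)Z=Z/24$. □

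In other markets, a buyer who is offered several lots may be unable to take them all, so this pricing argument fails. We instead group her types by the surplus they enjoy at the dual prices.

**Lemma 4.6.** *Let $\kappa=1/2$. Let $h$ be the least positive integer with $(h+1)!\ge16d(1+\ln\beta)$, and let $C=h+1+32d$. Then $\mathbb E\,\mathrm{EA}(B(S))\ge Z/(16C)$. If every prior is a point mass, the same holds with $1+\ln\beta$ replaced by 1.*

PROOF. *Dual prices.* With $y$ and $\alpha$ fixed, take optimal multipliers $\theta_{sk}$ for (4) and $\theta_k$ for (5). Put $\theta^s_k=\theta_k+\theta_{sk}$. By (∗) and duality, $Z=\Theta+\Pi$, where
$$\Theta=\sum_kq_k\Big(\theta_k+\sum_sy_s\theta_{sk}\Big)\ge0,\qquad \Pi=\sum_{s,i}\alpha_{si}\pi_i(\theta^s)\ge0 .$$
Constraints (4) and (5) imply $\sum_{s,i,k}\theta^s_k\ell_k(M_{si})\le\Theta$.

Define the surplus $u_{si}(v)=\max_{x\in P_i}\sum_e(v_e-\theta^s_e)x_e$. Charging an entry fee $f$ and then selling lots at prices $\theta^s_e$ shows that
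$$\pi_i(\theta^s)\ge f\Pr[u_{si}\ge f]\qquad\text{for all }f\ge0 .$$
For each pair $(s,i)$, represent the type as a function of a uniform $\xi\in(0,1]$, ordered so that $u_{si}$ is nonincreasing in $\xi$. Then $u_{si}\le\pi_i(\theta^s)/\xi$.

*Value in each class.* Divide $(0,1]$ into the classes
$$I_0=(1/\beta,1],\qquad I_j=(4^{-j}/\beta,\ 4^{1-j}/\beta]\quad(j\ge1).$$
Write $M_{si}=(x_{si},p_{si})$, and let $W_j=\sum_{s,i}\mathbb E\big[v\cdot x_{si}(v)\,\mathbf 1[\xi\in I_j]\big]$. Since $x_{si}(v)\in\alpha_{si}P_i$,
$$v\cdot x_{si}(v)\le\sum_e\theta_e^s\,x_{si,e}(v)+\alpha_{si}u_{si}(v).$$
Thus $W_j\le\Theta+\Pi\int_{I_j}d\xi/\xi$, which gives
$$W_0\le(1+\ln\beta)Z,\qquad W_j\le2Z\quad(j\ge1). \tag{6}$$
For point masses, $u_{si}\le\pi_i(\theta^s)$, and hence $W_0\le Z$.

*Overflow in each class.* Split $X_k=\sum_jX_{kj}$ and $\mu_k=\sum_j\mu_{kj}$ according to the class of $\xi$. Then $\mathbb EX_{kj}=\mu_{kj}/2$. Each lot contains at most $d$ NFTs, so
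$$\sum_kq_k\int_0^\infty\mu_{kj}(z)\,dz\le dW_j. \tag{7}$$
For $j\ge1$, each round contributes at most $4^{1-j}$ to $X_{kj}(z)$. This is because a seed reaches at most $\beta$ users, $I_j$ has length at most $4^{1-j}/\beta$, and a basket uses NFT $k$ at most once.

Put $c_j=32d\cdot2^{-j}$. Since $\sum_{j\ge1}(\mu_{kj}/2+c_j)\le1+32d$,
$$(X_k-C)^+\le(X_{k0}-h)^++\sum_{j\ge1}\big(X_{kj}-\mu_{kj}/2-c_j\big)^+ .$$
By Lemma 4.4, the expectation of the right side is at most
$$\frac{\mu_{k0}}{2(h+1)!}+\sum_{j\ge1}\frac{2^{-j}\mu_{kj}}{64d}.$$
By (6) and (7), the overflow term in Lemma 4.3 is therefore at most $Z/32+Z/32$. The positive term is $Z/8$, which proves the lemma. □

**Theorem 4.7.** *Fix $d$ and $\varepsilon>0$. With $|\Omega|=\mathrm{poly}(n,1/a_{\min},1/\varepsilon)$, OAA has the following ratios for NRM:*

*(a) $O(\psi(\beta))$ in every market;*

*(b) $48+\varepsilon$ in additive markets;*

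*(c) $O(1)$ in every market in which all priors are point masses.*

PROOF. Let $F(S)=\mathbb E_\omega\mathrm{EA}(B_\omega(S))$ and $F^*=\max_{|S|\le b}F(S)$. By Lemma 4.1, $F^*\ge\mathrm{OPT}$. Let $F_\Omega(S)$ be the corresponding average over $\Omega$.

Let $r^*$ be the largest value of $\mathrm{EA}(\{i\})$ over users $i$ who have an in-neighbor. Then $\mathrm{EA}(B_\omega(S))\le nr^*$ always. Seeding an in-neighbor of a maximizer shows that $F^*\ge a_{\min}r^*$. For $\delta>0$, take
$$|\Omega|\ge\Big(\frac n{\delta a_{\min}}\Big)^2\big(n+\ln(2/\delta)\big).$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|F_\Omega(S)-F(S)|\le\delta F^*$ for all $S\subseteq V$.

Every set $S$ with $|S|\le b$ gives a feasible solution of (3)–(5) of value $F_\Omega(S)$. To see this, let $y$ be its incidence vector, assign each bidder with share 1 to one seed that reaches her, and use optimal menus from (2). On the event above, the program therefore has value at least $(1-\delta)F^*$.

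Let $\lambda=1/24$ in additive markets and $\lambda=1/(16C)$ otherwise. Average Lemma 4.5 or Lemma 4.6 over $\Omega$, and apply Lemma 4.1. The expected revenue is at least
$$(1-\delta)\big(\lambda(1-\delta)-\delta\big)F^*/\gamma_d .$$
Take $\delta$ to be a sufficiently small constant multiple of $\lambda\min\{\varepsilon,1\}$. Then (b) and (c) follow. So does (a), because $(2h)!\ge h^h$ implies $C=O(\psi(\beta))$. □

**Theorem 4.8.** *For fixed $d$, OAA runs in time polynomial in the input size, $1/a_{\min}$ and $1/\varepsilon$.*

PROOF. The condition $M\in\alpha\mathcal M_i$ consists of (1), nonnegative prices, and $x(v)\in\alpha P_i$ for each type. Optimization over $P_i$ yields separation over $P_i$, as well as decompositions of its points into polynomially many baskets [12]. Hence both linear programs can be solved exactly, and requests can be sampled. Each $o_{ie}$ is computed by dynamic programming over at most $d$ counters with values in $\{0,\dots,n\}$. □

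**Corollary 4.9 (Bidder selection).** *For fixed $d$, choosing at most $b$ bidders to maximize $\mathrm{Rev}$ has a randomized polynomial-time constant-factor approximation.*

PROOF. Give each candidate a private seed with one edge that is always live. Then $\beta=a_{\min}=1$. □

To model scarcity, let the seller choose a positive quantity vector $Q\le\bar Q$. Let a user's value for lot $e$ be $w_eA_e(Q)$, where $w$ is her private preference and $A_e(Q)>0$ is a public assessment. Put $\rho=\max_{e,Q}A_e(Q)/A_e(\bar Q)$. The assessment of a single NFT in [21] is proportional to $\exp(\eta_1/q_k)$ with $\eta_1\ge0$, which gives $\rho\le\exp(\eta_1)$ when lots are single NFTs.

**Corollary 4.10 (Scarcity).** *Running OAA with $\bar Q$ achieves $\rho$ times the ratios of Theorem 4.7 against the best airdrops, quantities and auction. If $Q$ must come from a given list of polynomial length, the factor $\rho$ can be removed.*

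PROOF. Take menus feasible for (2) under $Q$. Multiply each $x_e$ by $A_e(Q)/(\rho A_e(\bar Q))\le1$, and divide all prices by $\rho$. Every utility is divided by $\rho$, so the new menus are feasible under $\bar Q$ and earn a $1/\rho$ fraction of the revenue.

For a list, solve the program for each $Q$ and round the solution of largest value. The union bound in Theorem 4.7 extends over the list. □

## 5 LOWER BOUNDS

### 5.1 Revenue Simulates Fractional Matching

Fix a ground set $\Gamma$ and integers $T,L\ge2$. Create a unit-demand market with an NFT $(r,j)$ of quantity $L^{L-r}$ for each $r\in\{1,\dots,L\}$ and $j\in\Gamma$.

For each $T$-element set $A\subseteq\Gamma$, define a prior $D_A$ as follows. The user has *level* $r$ with probability $L^{-r}$, and has the zero type with the remaining probability. A level-$r$ user draws $j_1,\dots,j_{r-1}$ independently and uniformly from $A$. Her values are:

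- $L^r$ for each NFT $(r,j)$ with $j\in A$;
- $(T-1)L^r$ for each NFT $(r',j_{r'})$ with $r'<r$;
- zero for all other NFTs.

A *crowd* for $A$ consists of $TL^L$ users with prior $D_A$. For a multiset $\mathcal A$ of $T$-element sets, let $\nu^*(\mathcal A)$ be its fractional matching number. This is the largest total of nonnegative weights on $\mathcal A$ such that the sets through each point have total weight at most 1.

**Lemma 5.1.** *If $B$ consists of one crowd for each member of $\mathcal A$, then*
$$\nu^*(\mathcal A)\ \le\ \frac{\mathrm{EA}(B)}{L^{L+1}}\ \le\ \nu^*(\mathcal A)+\frac{2T^2|\mathcal A|}L .$$

PROOF. *Lower bound.* Sell each level-$r$ type a uniform lottery over $\{r\}\times A$ at price $L^r/T$. Her utility is $(1-1/T)L^r$. A lower-level lottery is worth exactly this amount to her before payment, and a higher-level lottery is worthless. So (1) holds.

A crowd pays $L^{L+1}$ in expectation and puts load $L^{L-r}$ on each $(r,j)$ with $j\in A$. Scale the menus of each crowd by its weight in an optimal fractional matching.

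*Upper bound.* We claim that every menu $M$ for $D_A$ satisfies
$$\mathrm{rev}(M)\le2T+\sum_{r=1}^LL^r\min_{j\in A}\ell_{(r,j)}(M). \tag{8}$$
Draw $j_1,\dots,j_L$ independently and uniformly from $A$. Let $(x^r,p^r)$ be the option of the level-$r$ type with draws $j_1,\dots,j_{r-1}$. Define
$$z_r=\sum_{j\in A}x^r_{(r,j)},\qquad m_r=\min_{j\in A}x^r_{(r,j)},$$
$$a_r=z_r+(T-1)\sum_{r'<r}x^r_{(r',j_{r'})},\qquad f_r=(T-1)\sum_{r'\le r}x^r_{(r',j_{r'})}.$$
Let $U_1=0$ and $U_{r+1}=\max\{U_r,f_r\}$. Unit demand gives $U_{L+1}\le T-1$.

The level-$r$ type values her own option at $L^ra_r$. For $r'<r$, she values option $r'$ at $L^rf_{r'}$ or more. By individual rationality, that option costs at most $TL^{r-1}$. Thus (1) gives
$$L^{-r}p^r\le a_r-U_r+T/L. \tag{9}$$

Condition on $j_1,\dots,j_{r-1}$. This fixes $x^r$, $a_r$ and $U_r$, while $j_r$ remains uniform. We have
$$U_{r+1}-U_r=\big(a_r-U_r-z_r+(T-1)x^r_{(r,j_r)}\big)^+ .$$
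Discard one value of $j_r$ that attains $m_r$, and drop the positive part for the other $T-1$ values. This gives
$$\begin{aligned}\mathbb E[U_{r+1}-U_r\mid j_1,\dots,j_{r-1}]&\ge\frac{(T-1)(a_r-U_r-z_r)+(T-1)(z_r-m_r)}T\\&=\frac{T-1}T\,(a_r-U_r-m_r).\end{aligned}$$
Summing over $r$ shows that $\sum_r\mathbb E[a_r-U_r-m_r]\le T$. By (9),
$$\mathrm{rev}(M)=\sum_rL^{-r}\,\mathbb Ep^r\le2T+\sum_r\mathbb Em_r .$$
Since $\ell_{(r,j)}(M)\ge L^{-r}\mathbb Em_r$ for every $j\in A$, (8) follows.

Now take menus feasible for (2). For each level $r$, give a crowd for $A$ the weight
$$L^{r-L}\sum_{i\text{ in the crowd}}\ \min_{j\in A}\ell_{(r,j)}(M_i).$$
By the supply constraints, these weights form a fractional matching. Summing (8) over all users therefore gives
$$\mathrm{EA}(B)\le2T^2L^L|\mathcal A|+L^{L+1}\nu^*(\mathcal A).\qquad\square$$

Each user wants only one NFT. Nevertheless, by (8), all but a bounded amount of her revenue requires *every* NFT of a level. The complementarity comes entirely from the incentive constraints.

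### 5.2 Proof of Theorem 3.1

A *projection game* consists of a bipartite graph on $\mathcal L\cup\mathcal R$, alphabets $\Sigma_{\mathcal L}$ and $\Sigma$, and a map $\mathrm{pr}_f:\Sigma_{\mathcal L}\to\Sigma$ for each edge $f$. A labeling satisfies $f$ if its left label projects to its right label. The *value* of the game is the largest fraction of edges that one labeling satisfies. We use two known reductions.

**Fact 5.2.** *A 3SAT formula of size $m$ can be transformed into a biregular projection game whose value is 1 if the formula is satisfiable and at most $\delta$ otherwise:*

*(i) for fixed $\delta\le1/2$, in polynomial time, with degrees and alphabet sizes $\mathrm{poly}(1/\delta)$ [10, 20];*

*(ii) for $1/\log m\le\delta\le1/2$, with $\mathrm{poly}(m/\delta)$ edges and alphabet sizes $\exp(\mathrm{poly}(1/\delta))$, in time polynomial in these bounds [18].*

Fix an integer $h\ge2$, and take such a game with $\delta=h^{-7}$ and right degree $D$.

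**Tests.** Choose a prime $P$ between $\max\{h,D\}$ and twice that number. A *test* consists of a right vertex and two elements $t_0,t_1\in\mathbb Z_P$. Number the edges at that vertex from $0$ to $D-1$. For $a\in\{0,\dots,h-1\}$, *position* $a$ of the test holds edge number $((t_0+at_1)\bmod P)\bmod D$.

Given the right vertex of a uniformly random test, any two positions hold independent edges. Each edge has probability at most $2/D$. Let $K$ be the number of tests.

**A partition system.** We need a family $\Phi$ of functions $\Sigma\to\mathbb Z_h$ such that every assignment of values to at most $h$ distinct labels is realized by some member. There are at most $(2h|\Sigma|)^h$ such requirements. A random function meets each with probability at least $h^{-h}$. Greedy selection by conditional expectations therefore finds a family of size at most $1+h^{h+1}\ln(2h|\Sigma|)$, in time $(h|\Sigma|)^{O(h)}$.

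Close $\Phi$ under adding constants. Then all the sets
$$A(a,\sigma)=\{\phi\in\Phi:\phi(\sigma)=a\}$$
have the same size $T=|\Phi|/h$, where $2\le T\le h^{O(h)}$. The $h$ sets with a given label $\sigma$ are disjoint. Any $h$ or fewer sets with distinct labels have a common point.

**The instance.** Apply Section 5.1 with $\Gamma=\{\text{tests}\}\times\Phi$ and $L=4hT^2$. Create a star center $(u,\lambda)$, with zero valuations, for each $u\in\mathcal L$ and $\lambda\in\Sigma_{\mathcal L}$. Whenever position $a$ of a test $\tau$ holds an edge $f$ incident to $u$, attach to this center a fresh crowd for
$$\{\tau\}\times A(a,\mathrm{pr}_f(\lambda)).$$
All edges point away from the centers and are always live. This is valid in both diffusion models. Set $b=|\mathcal L|$.

**Completeness.** Seed the centers of a satisfying labeling. Each test receives $h$ disjoint sets. By Lemmas 5.1 and 4.1,
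$$\mathrm{OPT}\ge hKL^{L+1}/2 .$$

**Soundness.** Suppose the game has value at most $\delta$, and let $|S|\le b$. Seeding a leaf can only remove a bidder, and $\mathrm{EA}$ is monotone. So, to bound $\mathrm{EA}$, we may assume that $S$ contains only centers.

Let $\mathcal A$ be the multiset of sets whose crowds are reached, and let $n_\tau$ be the number of them that belong to test $\tau$. A left vertex has at most one seeded label on average. Biregularity thus gives $\mathbb E_\tau n_\tau\le2h$.

Call $\tau$ *heavy* if $n_\tau>h^2$. At most a $2/h$ fraction of the tests are heavy. Call $\tau$ *colliding* if it is not heavy and two of its reached sets, in different positions, have the same label $\sigma$.

To count colliding tests, draw two independent labelings of $\mathcal L$. In each, a vertex takes a uniformly random seeded label, or an arbitrary label if it has none. Choose a random right vertex and two independent uniform edges at it. Project the first labeling along the first edge and the second labeling along the second edge. The projections agree with probability at most $\delta$. Otherwise, labeling each right vertex by its most frequent projection would satisfy more than a $\delta$ fraction of the edges.

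For two fixed positions of a random test, the agreement probability is therefore at most $4\delta$. A test that collides at those positions produces agreement with probability at least $h^{-4}$. Hence the fraction of colliding tests is at most
$$\binom h2\,4\delta h^4\le\frac2h .$$

Every test contributes at most $|\Phi|/T=h$ to $\nu^*(\mathcal A)$. In a test that is neither heavy nor colliding, distinct reached sets have distinct labels. They can be divided into at most $\lceil n_\tau/h\rceil$ groups, each with a common point. Such a test contributes at most $1+n_\tau/h$. Consequently,
$$\nu^*(\mathcal A)\le K\Big(1+2+h\cdot\frac4h\Big)=7K .$$
Since $|\mathcal A|\le2hK$, the error term in Lemma 5.1 is at most $K$. Thus $\mathrm{OPT}\le8KL^{L+1}$, and the gap between the two cases is $h/16$.

**Parameters.** There is an integer constant $c_1$ such that the crowd size, the support sizes, and all numerators and denominators in the priors and quantities are at most $\exp(h^{c_1h})$.

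For (a), use Fact 5.2(i). Each center then has $\mathrm{poly}(h)$ crowds, so $\beta\le\exp(h^{c_1h})$ after increasing $c_1$. Take the largest $h$ with $c_1h<\psi(\beta_0)$. Then $h^{c_1h}<\ln\beta_0$, so $\beta\le\beta_0$, and $h=\Omega(\psi(\beta_0))$.

For (b), use Fact 5.2(ii), and take the largest $h$ with $c_1h<\psi(m)$. Crowds and supports have size at most $m$. The alphabet sizes and the time to construct $\Phi$ are $\exp(\mathrm{poly}(\log\log m))$. The reduction therefore takes polynomial time, and $h=\Omega(\psi(m))=\Omega(\psi(n))$.

Finally, to obtain a breeding market with $c_{\rm BQ}=1$, add an NFT $0$ with $n$ copies. Move each user's value for NFT $k$ to the pair $\{0,k\}$, and give all other lots value zero. This leaves $\mathrm{Rev}$ unchanged. □

### 5.3 Distance from Submodularity

In the following market, OAA has a constant ratio by Theorem 4.7(c), although no monotone submodular function approximates the revenue well.

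**Proposition 5.3.** *For every $t$, there is a breeding market with $t^2$ users and known valuations in which every monotone submodular function $g$ with $\mathrm{Rev}\le g\le\alpha\,\mathrm{Rev}$ has $\alpha\ge\sqrt t/2$.*

PROOF. Arrange the users in a $t\times t$ grid. Create one single-copy NFT for each row and each column. A user values only the pair formed by her row and column, at 1. Then $\mathrm{Rev}(B)$ is the size of a maximum matching in $B$. In particular, $g\le\alpha$ on every row and every column.

Write $g(X\mid Y)=g(X\cup Y)-g(Y)$. Draw a row $X$ and columns $C_1,C_2,\dots$ independently and uniformly. Put $Y_r=C_1\cup\dots\cup C_r$. Submodularity gives
$$g(X\cap C_{r+1}\mid Y_r)\le g(X\mid Y_r)-g(X\mid Y_{r+1}).$$
The right sides sum to at most $\alpha$. So for some $0\le r<2\alpha$, a uniformly random user has expected marginal value at most $1/2$ over $Y_r$.

For an independent uniformly random perfect matching $H$,
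$$t\le\mathbb E\,g(H\cup Y_r)\le r\alpha+t/2\le2\alpha^2+t/2 .\qquad\square$$

## 6 CONCLUSION

We studied how to choose airdrops for a revenue-optimal multi-item auction with private, correlated valuations. With one project-wide campaign, given quantities, explicit priors independent across users, and edge probabilities that are at least inverse polynomial, the approximation threshold is $\Theta(\log\log n/\log\log\log n)$. The ratio becomes constant for additive buyers, for known valuations, and for airdrops of bounded reach. The results are theoretical, and we have not optimized the constants or the size of the linear program. The best ratio for additive markets and the best dependence on the scarcity factor $\rho$ remain open.

## REFERENCES

[1] S. Alaei. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*.

[2] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. 2019. Maximizing welfare in social networks under a utility driven influence diffusion model. In *ACM SIGMOD*.

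[3] X. Bei, N. Gravin, P. Lu, and Z. G. Tang. 2023. Bidder subset selection problem in auction design. In *ACM-SIAM SODA*.

[4] P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. 2015. Pricing lotteries. *Journal of Economic Theory*.

[5] Y. Cai, C. Daskalakis, and S. M. Weinberg. 2012. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. In *IEEE FOCS*.

[6] S. Chawla, D. Christou, T. Dang, Z. Huang, G. Kehne, and R. Rezvan. 2024. A multi-dimensional online contention resolution scheme for revenue maximization. *arXiv:2404.14679*.

[7] S. Chawla and J. B. Miller. 2016. Mechanism design for subadditive agents via an ex ante relaxation. In *ACM EC*.

[8] N. Collina and S. M. Weinberg. 2020. On the (in)-approximability of Bayesian revenue maximization for a combinatorial buyer. *arXiv:2007.05164*.

[9] S. Dughmi, T. Roughgarden, and M. Sundararajan. 2012. Revenue submodularity. *Theory of Computing* 8, 95–119.

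[10] U. Feige. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*.

[11] N. Gravin, Y. E. Xu, and R. Zhou. 2024. Bidder selection problem in position auctions: A fast and simple algorithm via Poisson approximation. In *WWW*.

[12] M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[13] S. Hart and N. Nisan. 2019. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*.

[14] J. Hartline, V. S. Mirrokni, and M. Sundararajan. 2008. Optimal marketing strategies over social networks. In *WWW*.

[15] D. Kempe, J. Kleinberg, and É. Tardos. 2003. Maximizing the spread of influence through a social network. In *ACM SIGKDD*.

[16] W. Lu, W. Chen, and L. V. S. Lakshmanan. 2015. From competition to complementarity: Comparative influence diffusion and maximization. *PVLDB*.

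[17] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. 2020. Hitting the high notes: Subset selection for maximizing expected order statistics. In *NeurIPS*.

[18] D. Moshkovitz and R. Raz. 2010. Two-query PCP with subconstant error. *Journal of the ACM*.

[19] E. Mossel and S. Roch. 2010. Submodularity of influence in social networks: From local to global. *SIAM Journal on Computing*.

[20] R. Raz. 1998. A parallel repetition theorem. *SIAM Journal on Computing*.

[21] Y.-W. Teng, D.-N. Yang, Y. Shi, G.-S. Lee, W.-C. Lee, P. S. Yu, and M.-S. Chen. 2024. Harnessing rarity, scarcity, and breeding for NFT influence maximization on social networks. Manuscript; full version issued as a technical report, Academia Sinica.

[22] A. C.-C. Yao. 2015. An n-to-1 bidder reduction for multi-item auctions and its applications. In *ACM-SIAM SODA*.
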